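# Local Maxima under Smooth Reverse Convex Constraints: Polynomial Time for One Rank-Two Constraint, PLS-Completeness Beyond

Claude

*Autonomous unpublished manuscript*

**Abstract.** We classify the complexity of finding a local maximum of a linear function on a polytope with additional reverse convex constraints, when a feasible point is given. Each constraint keeps $k\ge2$ linear forms outside a fixed open convex subset of $R^k$ which contains no line and has a nonsingular algebraic boundary; $k$ is its rank. For a single constraint of rank two, an exact local maximum can be computed in polynomial time, although every feasible polygonal path leading to one may have exponentially many segments. For every other choice of such constraints, the problem is PLS-complete, and even finding a Fritz John point is PLS-hard. Local minimization of a product of positive affine functions on a polytope has the same threshold: it is polynomial for two factors and PLS-complete for three.

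**Key words:** Reverse convex program, rank-two constraint, local optimization, multiplicative program, PLS-completeness.

## 1. Introduction

We study local maxima of the reverse convex program

$$\text{maximize}\{\,c^Tx \mid x\in X,\ D_ix\notin C_i,\ i=1,\dots,r\,\}, \tag{1.1}$$

where $X\subset R^n$ is a polytope, $D_i\in R^{k_i\times n}$, and $C_i\subset R^{k_i}$ is an open convex set containing no line. We call $k_i$ the *rank* of the $i$th constraint. The sets $C_i$ are fixed, while $X$, $c$ and the $D_i$ form the input. In particular, $n$ is unbounded.

The standard example is the multiplicative constraint

$$(d_1^Tx+d_{10})\cdots(d_k^Tx+d_{k0})\le1, \tag{1.2}$$

with factors nonnegative on $X$. Pferschy and Tuy [20] treated a single monotone constraint of rank two by alternating a simplex-like search for a local maximum with a test of global $\epsilon$-optimality. Kuno and Yamamoto [17] solved the same class exactly, by following the boundary of the constraint with finitely many dual pivots. Matsui [18] later proved a result implying that even feasibility of (1.2) on a polytope is NP-hard for $k=2$.

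Global optimization is therefore already hard in the smallest nonlinear rank. This leaves a more basic question about the class these algorithms address. Starting from a feasible point, can one reach an exact *local* maximum in polynomial time? If so, can one do it in any other rank, or with a second constraint?

For constraints with a nonsingular algebraic boundary (Assumption 2.1), we answer both questions.

- For one constraint of rank two, an exact local maximum at least as good as the starting point can be computed in polynomial time.
- For one constraint of rank at least three, or for two or more constraints of rank at least two, this task is PLS-complete. This holds for *every* choice of the sets $C_i$. Finding a Fritz John point, and hence finding a Karush–Kuhn–Tucker (KKT) point, is already PLS-hard.

Here PLS is the class of polynomial local search problems [13]. Thus, unless all of PLS is solvable in polynomial time, a single rank-two constraint is the only tractable case among these problems. The polynomial algorithm must jump across the feasible region: we show that feasible polygonal paths to a local maximum can need exponentially many segments.

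The closest earlier results concern nonconvex objective functions. Pardalos and Vavasis [19] asked about the complexity of local solutions in quadratic programming. Ahmadi and Zhang [1] proved that finding a local minimum of a quadratic function on a polytope is NP-hard. Fearnley et al. [9] proved that finding a KKT point is complete for $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$. The recent preprint [22] obtains both conclusions with only two negative eigenvalues. Neither conclusion settles our problem: it lies in PLS, and CLS-hardness is weaker than PLS-hardness unless $\mathrm{PLS}\subseteq\mathrm{PPAD}$. PLS-completeness is known for stationary points of general smooth functions that are supplied with the input [12, 16]. In (1.1) the nonlinear part is fixed, so the whole instance has to be expressed through linear constraints.

Our reduction uses several known devices. It draws a search problem on a grid, following the "PLS labyrinth" of [8] (see also [12]). It approximates squares by repeated folding [3, 5, 7, 21], and it joins polytopes by Balas's formulation [2]. The main work is to show that the resulting polytope, fractional vertices included, has no unwanted stationary points in the feasible region. We prove this with enough margin to transfer it to every curved constraint.

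Section 2 formulates the problem and states the main theorem. Section 3 gives the rank-two algorithm. Section 4 constructs the hard polytope, and Section 5 completes the classification and derives the remaining results.

## 2. Formulation of the Problem

The problem is

$$(\mathrm P)\ \left|\begin{array}{ll}\text{maximize}&c^Tx\\ \text{subject to}&x\in X=\{\,x\in R^n\mid Ax=b,\ x\ge0\,\},\\ &D_ix\notin C_i,\quad i=1,\dots,r,\end{array}\right. \tag{2.1}$$

where $r\ge1$ and $X$ is bounded. The input consists of rational $A,b,c,D_1,\dots,D_r$ and a rational feasible point $x^0$, all in binary. Shifts, slack variables and a variable fixed at one allow us to use arbitrary bounded linear systems and affine maps.

**Assumption 2.1.** *Each $C_i\subset R^{k_i}$, where $k_i\ge2$, is convex and contains no line. It is a connected component of $\{\,\zeta\mid g_i(\zeta)>0\,\}$ for a polynomial $g_i$ with rational coefficients, and $\nabla g_i\ne0$ on $\partial C_i$.* □

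The unit ball and the set $\{\,\zeta>0\mid\zeta_1\cdots\zeta_k>1\,\}$ of (1.2) satisfy this assumption. Constraints of rank one are omitted because they are locally linear. Unlike [17, 20], we do not require monotonicity.

**Lemma 2.1.** *Let $C\subset R^k$ and $g$ satisfy Assumption 2.1.*

*(i) Near each point of $\partial C$, the set $C$ coincides with $\{g>0\}$ and $\partial C$ with $\{g=0\}$.*

*(ii) For $\zeta\in\partial C$, the tangent halfspace $\{\,\zeta'\mid\nabla g(\zeta)^T(\zeta'-\zeta)\le0\,\}$ meets $\operatorname{cl}C$ only in $\zeta$.*

*(iii) At some point of $\partial C$, the Hessian of $g$ is negative definite on the tangent space.*

Proof: By the implicit function theorem, each boundary point has a neighborhood in which $\{g>0\}$ is connected and has boundary $\{g=0\}$. This gives (i), and shows that the tangent hyperplane supports $C$.

If (ii) fails, $\partial C$ contains a segment, and the polynomial $g$ vanishes on the line through it. The part of this line in $\partial C$ is closed, and it is open by (i). Thus $\operatorname{cl}C$ contains a line, and so does $C$, a contradiction.

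Since $C$ contains no line, its recession cone is pointed. Hence all linear functions in some nonempty open set attain their minima on $\operatorname{cl}C$. The image of $\partial C$ under $\nabla g/\|\nabla g\|$ therefore has interior points in the unit sphere. By Sard's theorem, this map has a nonsingular differential somewhere. There the Hessian is nonsingular on the tangent space, and it is negative semidefinite on that space by (i) and (ii). □

Constraint $i$ is *active* at a feasible point $x$ if $D_ix\in\partial C_i$. We call $x$ *stationary* if there is no $x'\in X$ with

$$c^Tx'>c^Tx,\qquad \nabla g_i(D_ix)^TD_i(x'-x)<0\ \text{ for all active } i. \tag{2.2}$$

This is the Fritz John condition relative to $X$. Every local maximum and every KKT point is stationary.

A local maximum may be irrational. We call an algebraic number *small* if its degree is bounded by a constant and its minimal polynomial has bit size polynomial in the input length. Exact outputs have small coordinates. We use the following known facts.

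**(T1)** Consider first-order formulas over the reals with rational coefficients, a bounded number of variables and bounded degrees. In polynomial time one can eliminate the quantifiers and, if the set defined is nonempty, compute a point of it with small coordinates. If the set is finite, all its points have small coordinates [4].

**(T2)** Linear programs over a real number field of bounded degree can be solved exactly in polynomial time [6].

**(T3)** Distinct small numbers differ by at least $2^{-\mathrm{poly}}$. A small number can be recovered in polynomial time from an approximation with polynomially many correct bits [14].

A search problem is PLS-complete if it is equivalent, under polynomial-time reductions of search problems, to a complete problem of PLS. Our main result is the following:

**Theorem 2.2.** *Fix $C_1,\dots,C_r$ satisfying Assumption 2.1, and consider the problem of finding a local maximum $x$ of (P) with $c^Tx\ge c^Tx^0$.*

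*(i) If $r=1$ and $k_1=2$, it is solvable in polynomial time.*

*(ii) In every other case it is PLS-complete. Moreover, it is then PLS-hard to find any stationary point of (P), given $x^0$.*

## 3. How to Find a Local Maximum in Rank Two

We solve a somewhat wider problem:

$$(\mathrm Q)\ \left|\begin{array}{ll}\text{maximize}&c^Tx-\mu\,(d_1^Tx)(d_2^Tx)\\ \text{subject to}&x\in X,\quad (d_1^Tx,d_2^Tx)\in\mathrm H,\end{array}\right. \tag{3.1}$$

where $\mu\in\{0,1\}$. The set $\mathrm H\subseteq R^2$ is closed and is given by a Boolean combination of rational polynomial inequalities of bounded degree. Theorem 2.2 (i) is the case $\mu=0$, $\mathrm H=R^2\setminus C_1$. The case $\mu=1$ will be used in Section 5.3.

### 3.1. Role of the peaks

Let

$$W=\{\,(d_1^Tx,\ d_2^Tx,\ c^Tx)\mid x\in X\,\},\qquad T=W\cap(\mathrm H\times R).$$

Order the points of $R^3$ lexicographically by the three keys

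$$\zeta_3-\mu\zeta_1\zeta_2,\qquad\zeta_1,\qquad\zeta_2. \tag{3.2}$$

A *peak* of a set is a point of it that is largest in this order among all sufficiently close points of the set.

**Lemma 3.1.** *Every peak of $T$ has small coordinates.*

Proof: A peak lies in the relative interior of a face of $W$. Let $E$ be the affine hull of that face. Then the point is also a peak of $T_E=E\cap(\mathrm H\times R)$. The space $E$ is spanned by the images of at most four vertices of $X$, so it has a rational description of polynomial size. Consequently the peaks of $T_E$ are defined by a formula of the kind in (T1).

It remains to show that they are finite in number. Otherwise their set contains a continuous injective semialgebraic arc. On some subarc, each key in (3.2) is constant or strictly monotone, and not all three are constant. The order is strictly monotone along this subarc, so its interior points are not peaks. This is a contradiction. □

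### 3.2. Algorithm for finding a local maximum of (Q)

Let $\psi(v)$ be the optimal value of (Q) with the additional equation $d_1^Tx=v$, where $\psi(v)=-\infty$ if that problem is infeasible. The section of $\mathrm H$ at $\zeta_1=v$ consists of polynomially many closed intervals, and each interval gives a linear program. Hence, for small $v$, we can compute $\psi(v)$ and a maximizer in polynomial time by (T1) and (T2). When $\mathrm H$ is the complement of a convex set, two linear programs suffice.

We say that $v'$ *beats* $v$ if $(\psi(v'),v')$ is lexicographically larger than $(\psi(v),v)$. By Lemma 3.1 and (T3), there is a polynomially bounded $L$ such that the first coordinate of any peak of $T$ can be recovered from an approximation within $2^{-L}$. The first phase below is a classical bracketing search (cf. [15]).

**Algorithm PEAK.**

**Phase 1.** Enclose a peak as follows:

1° Let $v=d_1^Tx^0$. Let $v^-=\min_{x\in X}d_1^Tx-1$ and $v^+=\max_{x\in X}d_1^Tx+1$.

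2° Let $v'$ be the midpoint of the longer of $[v^-,v]$ and $[v,v^+]$. If $v'$ beats $v$, replace $[v^-,v^+]$ by that interval and $v$ by $v'$. Otherwise replace the endpoint on the side of $v'$ by $v'$.

3° If $v^+-v^->2^{-L}$, go to 2°.

**Phase 2.** Apply (T3) to the approximation $v$ to obtain an algebraic number $v^*$. Return a point $x^*$ attaining $\psi(v^*)$. □

**Theorem 3.2.** *Given a rational feasible point $x^0$ of (Q), algorithm PEAK computes in polynomial time an exact local maximum whose value is at least that of $x^0$.*

Proof: Throughout Phase 1 we have $v^-<v<v^+$, the point $v$ beats both endpoints, and $\psi(v)$ does not decrease. Each execution of 2° either shrinks the interval by a factor of at least $3/4$ or leaves $v$ at its center. In the latter case, the next execution achieves that shrinking. Hence Phase 1 takes polynomially many steps, on rational numbers of polynomial size.

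At its end, let $\zeta^*$ be the largest point of the compact set $T\cap\{v^-\le\zeta_1\le v^+\}$ in the order (3.2). Since $v$ beats both endpoints, $v^-<\zeta_1^*<v^+$. Thus $\zeta^*$ is a peak of $T$, and Phase 2 recovers $v^*=\zeta_1^*$. The point $x^*$ is optimal among all feasible points with $v^-\le d_1^Tx\le v^+$. These include all feasible points near $x^*$, as well as a point of value $\psi(v)$. □

This proves Theorem 2.2 (i).

## 4. How to Draw a Search Problem on a Paraboloid

We reduce from the following form of the PLS-complete problem ITER (see [8]). A Boolean circuit computes a map $S$ of $\{0,\dots,2^h-1\}$ into itself, with $S(0)>0$. Call $j$ *live* if $S(j)>j$. The task is to find a live $j$ such that $S(j)$ is not live.

### 4.1. A directed forest in the plane

Let $\sigma=2^{-h}$. For $0\le j\le i<2^h$, draw a directed edge from $\sigma(i,j)$

- upward to $\sigma(i,j+1)$, if $i$ is live and $j<i$;
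- rightward to $\sigma(i+1,j)$, if $j$ is live, $i<S(j)$, and either $i=j$ or $i$ is not live.

Every grid point has at most one outgoing edge. Let $\Gamma\subset[0,1]^2$ be the union of the closed edges. It contains the origin. A *sink* is an endpoint of an edge that has no outgoing edge.

For example, let $h=2$ and let $S$ take the values $3,2,2,3$ at $0,1,2,3$. In units of $\sigma$, the set $\Gamma$ consists of the paths $(0,0),(1,0),(1,1),(2,1)$ and $(2,0),(3,0)$. Row $0$ is interrupted after it meets the live column $1$. Such interruptions prevent forks, which would create unwanted stationary points.

**Lemma 4.1.** *If $\sigma(i,j)$ is a sink, then $j$ solves the ITER instance.*

Proof: The head of an upward edge lies in a live column. It has an upward edge if it is below the diagonal, and a rightward edge if it is on the diagonal. So a sink is the head of a rightward edge, which means that $j$ is live and $j<i\le S(j)$. As there is no outgoing edge, $i$ is not live and $i=S(j)$. □

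The next lemma says that, away from sinks, the nearest points of $\Gamma$ to a given point all lie ahead of it in one common coordinate.

**Lemma 4.2.** *Let $q\in R^2$, and let $o\in\sigma\mathbb Z^2$ satisfy $\|q-o\|_\infty\le\sigma/2$. If $o$ is not a sink, there is $j\in\{1,2\}$ such that every $w\in\Gamma$ with $\|w-q\|<\sigma/2$ satisfies*

$$\|w-q\|^2\ge\operatorname{dist}(q,\Gamma)^2+\big(\max\{q_j-w_j,\,0\}\big)^2. \tag{4.1}$$

Proof: Any such $w$ has $\|w-o\|_\infty<\sigma$, so it lies on an edge incident with $o$. If there is no such edge, nothing needs proof. Otherwise $o$ has exactly one outgoing edge. By symmetry, suppose that it points rightward, and translate $o$ to the origin. The other edges at $o$ can only come from the left and from below.

If $q_2\le0$, take $j=2$. When $w_2<q_2$, the point $w$ lies on the lower edge. That edge contains $(0,q_2)$, and (4.1) follows from Pythagoras' theorem.

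If $q_2>0$, take $j=1$, and suppose $w_1<q_1$. Then $(q_1,0)\in\Gamma$: it lies on the outgoing edge if $q_1\ge0$, and on the same edge as $w$ otherwise. Since $w_2\le0$, we have $\|w-q\|^2\ge q_2^2+(q_1-w_1)^2$, which gives (4.1). □

### 4.2. Lifting the forest to a polytope

For a vector $u$ and a scalar $y$, define

$$F(u,y)=y+\|u\|^2,\qquad F_u(u',y')=F(u',y')-\|u'-u\|^2. \tag{4.2}$$

The function $F_u$ is affine. It is the linearization of $F$ at any point $(u,y)$.

Our building block is the folding system

$$t_{i-1}=\alpha_i-\beta_i,\qquad t_i=2(\alpha_i+\beta_i)-1\le1,\qquad\alpha_i,\beta_i\ge0,\qquad i=1,\dots,K, \tag{4.3}$$

together with the linear expression $s=\sum_{i=1}^K4^{-i}(2t_i+1)$. All $t_i$ lie in $[-1,1]$. We have $(t_i+1)^2/4=t_{i-1}^2+4\alpha_i\beta_i$. Multiplying by $4^{1-i}$ and summing gives

$$s=t_0^2+\Delta-4^{-K}t_K^2,\qquad\Delta=\sum_{i=1}^K4^{2-i}\alpha_i\beta_i\ge0. \tag{4.4}$$

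Every $t_0\in[-1,1]$ has an *exact folding*, in which $t_i=2|t_{i-1}|-1$ and $\Delta=0$.

A code $\xi\in\{0,1\}^h$ and a number $\hat t_h\in[-1,1]$ can be unfolded by

$$\hat t_{i-1}=(2\xi_i-1)(\hat t_i+1)/2,\qquad i=h,\dots,1. \tag{4.5}$$

The result has the form $\hat t_0=m(\xi)\pm\sigma\hat t_h$, where $m$ maps the codes bijectively onto the odd multiples of $\sigma$ in $[-1,1]$. If $|\hat t_h|\le1/2$, induction gives $2^{i-h-1}\le|\hat t_i|\le1-2^{i-h-1}$ for $i<h$. In particular, these $\hat t_i$ have absolute value at least $\sigma/2$.

Divide the grid edges into eight classes, according to their direction and their midpoint modulo $2\sigma$. Each class has a shift $a\in[0,2\sigma)^2$ such that the midpoints of its edges in $\Gamma$ have the form $a+(m(\xi^1),m(\xi^2))$. A circuit of AND and NOT gates decides from $(\xi^1,\xi^2)$ whether that edge belongs to $\Gamma$. Let $N$ bound the number of gates in each of these eight circuits, and put

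$$\kappa=\sigma^42^{-N},\qquad\delta=\kappa^2/200,\qquad\epsilon=\delta^4. \tag{4.6}$$

Choose the least $K\ge h$ with $2\cdot4^{-K}\le\epsilon$. Finally, let

$$\omega(u)=\delta(u_1+u_2),\qquad\omega_0(u)=-\delta(1+u_1+u_2).$$

The function $\omega$ increases along the edges of $\Gamma$. The function $\omega_0$ is a lower background which rises toward the origin.

**Lemma 4.3.** *In polynomial time one can construct bounded rational linear systems whose projections $Z_0,\dots,Z_8\subseteq[0,1]^2\times[-3,3]$ have the following properties.*

*(i) For each $w\in\Gamma$, some $Z_\nu$ with $\nu\ge1$ contains a point $(w,y)$ with $F(w,y)\ge\omega(w)$.*

*(ii) On each $Z_\nu$ with $\nu\ge1$, we have $F(u,y)\le\omega(u)-\kappa\operatorname{dist}(u,\Gamma)+\epsilon$.*

*(iii) On $Z_0$ we have $F(u,y)\le\omega_0(u)+\epsilon$. For each $u\in[0,1]^2$, some $(u,y)\in Z_0$ has $F(u,y)\ge\omega_0(u)$.*

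Proof: Fix a class with shift $a$. Let $\theta=(1/2,0)$ if it is horizontal and $\theta=(0,1/2)$ if it is vertical. For $j=1,2$, take a copy of (4.3), marked by the superscript $j$, and add

$$t_0^j=u_j-a_j,\qquad|t_h^j|\le\theta_j,$$

$$0\le\xi_i^j\le1,\qquad\alpha_i^j\ge\frac\sigma2\,\xi_i^j,\qquad\beta_i^j\ge\frac\sigma2\,(1-\xi_i^j),\qquad i=1,\dots,h.$$

Feed the variables $\xi_i^j$ into the circuit of the class. Each gate has a variable $z\in[0,1]$. A NOT gate imposes $z=1-z'$, and an AND gate imposes $z\le z'$, $z\le z''$ and $z\ge z'+z''-1$. Fix the output at one. Impose $u\in[0,1]^2$, $|y|\le3$ and

$$y=\omega(u)-\sum_{j=1}^2\,(s^j+2a_ju_j-a_j^2).$$

By (4.4),

$$0\le F(u,y)-\omega(u)+\Delta^1+\Delta^2\le\epsilon. \tag{4.7}$$

For $u$ on an edge of $\Gamma$ in this class, the exact foldings, their sign codes and the true gate values satisfy all these constraints. This proves (i).

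For (ii), take any solution and let $\eta=\sum_{j=1}^2\sum_{i=1}^h\min\{\alpha_i^j,\beta_i^j\}$. Since $\max\{\alpha_i^j,\beta_i^j\}\ge\sigma/4$ for $i\le h$,

$$\Delta^1+\Delta^2\ge4\sigma^3\eta. \tag{4.8}$$

Set $\hat\xi_i^j=1$ if $\alpha_i^j\ge\beta_i^j$, and $\hat\xi_i^j=0$ otherwise. Then $|\xi_i^j-\hat\xi_i^j|\le2\eta/\sigma$. There are two cases.

**case 1:** The circuit accepts $(\hat\xi^1,\hat\xi^2)$. Unfold $t_h^j$ by (4.5) with the code $\hat\xi^j$. This gives a point $w=a+(\hat t_0^1,\hat t_0^2)$ of $\Gamma$. The actual variables satisfy

$$t_{i-1}^j=(2\hat\xi_i^j-1)\big((t_i^j+1)/2-2\min\{\alpha_i^j,\beta_i^j\}\big).$$

Comparing this recursion with (4.5) gives $\|u-w\|\le2\eta$.

**case 2:** The circuit rejects $(\hat\xi^1,\hat\xi^2)$. The deviation of a gate variable from its Boolean value is at most the sum of the deviations of its inputs. The output deviates by one, so $1\le2^N\cdot2\eta/\sigma$.

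Since $\operatorname{dist}(u,\Gamma)<2$, both cases give $\eta\ge\sigma2^{-N-2}\operatorname{dist}(u,\Gamma)$. With (4.7) and (4.8), this proves (ii).

For $Z_0$, take $a=0$, replace $\omega$ by $\omega_0$, and omit the bits, the circuit and the constraints $|t_h^j|\le\theta_j$. Then (iii) follows from (4.4). □

Let

$$Z=\operatorname{co}(Z_0\cup\dots\cup Z_8). \tag{4.9}$$

By Balas's formulation [2], $Z$ is the projection of a bounded linear system of polynomial size. Exact folding at the origin yields a rational solution of this system that projects to a point $(0,y^0)$ with $y^0\ge0$.

### 4.3. Nearly stationary points of the polytope

We call $(u,y)\in Z$ *$\epsilon$-stationary* if

$$M:=\max_{(u',y')\in Z}F_u(u',y')\le F(u,y)+\epsilon. \tag{4.10}$$

**Theorem 4.4.** *Let $(u,y)\in Z$ be $\epsilon$-stationary. Suppose that $F(u,y)\ge-\delta/2$ or that $(u,y)$ is a vertex of $Z$. Then every point of $\sigma\mathbb Z^2$ nearest to $q=u+(\delta/2,\delta/2)$ is a sink.*

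Proof: Let $\Phi(w)=\omega(w)-\|w-u\|^2$. Up to an additive constant, $\Phi(w)$ equals $-\|w-q\|^2$. By Lemma 4.3 (i),

$$\Phi(w)\le M\quad\text{for all }w\in\Gamma. \tag{4.11}$$

We first show that an $\epsilon$-stationary vertex has $F(u,y)\ge-\delta/2$. A vertex lies in some $Z_\nu$. Suppose $\nu=0$. If $u_j\ge\delta/2$ for some $j$, then decreasing $u_j$ by $\delta/2$ in Lemma 4.3 (iii) shows $M\ge\omega_0(u)+\delta^2/4$. Otherwise $M\ge\Phi(0)\ge-\delta^2/2$. Both contradict $M\le\omega_0(u)+2\epsilon$.

Hence $\nu\ge1$. Since $F(u,y)\ge M-\epsilon\ge\omega_0(u)-\epsilon\ge-3\delta-\epsilon$, Lemma 4.3 (ii) gives $\operatorname{dist}(u,\Gamma)\le6\delta/\kappa$. Applying (4.11) to a nearest point of $\Gamma$, we obtain

$$F(u,y)\ge M-\epsilon\ge-36\delta^2/\kappa^2-\epsilon\ge-\delta/2.$$

We may thus assume $M\ge F(u,y)\ge-\delta/2$. Suppose that a grid point nearest to $q$ is not a sink, and let $j$ be the coordinate given by Lemma 4.2. Write $(u,y)$ as a convex combination $\sum_\nu\lambda_\nu(u^\nu,y^\nu)$ with $(u^\nu,y^\nu)\in Z_\nu$. Call $\nu$ *good* if

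$$F_u(u^\nu,y^\nu)\ge M-\delta^2/50. \tag{4.12}$$

Since $F_u$ is affine and at most $M$ on $Z$, condition (4.10) implies that the other indices have total weight at most $50\epsilon/\delta^2=50\delta^2$.

Let $\nu$ be good. Then $\nu\ne0$, because $F_u\le-\delta+\epsilon$ on $Z_0$. Let $w$ be a point of $\Gamma$ nearest to $u^\nu$, and put $d=\|w-u^\nu\|$ and $\ell=\|u^\nu-u\|$. By Lemma 4.3 (ii),

$$F_u(u^\nu,y^\nu)\le\omega(u^\nu)-\kappa d-\ell^2+\epsilon. \tag{4.13}$$

As $\omega\le2\delta$, it follows from (4.12) that $\kappa d+\ell^2\le3\delta$. Thus $\ell\le\kappa/8$ and $d\le\kappa/50$. In particular, $\|w-q\|<\sigma/2$, and

$$\Phi(w)\ge\omega(u^\nu)-2\delta d-(\ell+d)^2\ge\omega(u^\nu)-\ell^2-\kappa d/2.$$

Combining this with (4.12) and (4.13), we get

$$\big(M-\Phi(w)\big)+\kappa d/2\le\delta^2/50+\epsilon\le\delta^2/25.$$

By (4.11), this implies both

$$d\le\delta/20\qquad\text{and}\qquad\|w-q\|^2\le\operatorname{dist}(q,\Gamma)^2+\delta^2/25.$$

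Lemma 4.2 now gives $w_j\ge q_j-\delta/5$. Therefore $u_j^\nu-u_j\ge\delta/2-\delta/5-\delta/20=\delta/4$ for every good $\nu$. But then

$$0=\sum_\nu\lambda_\nu(u_j^\nu-u_j)\ge(1-50\delta^2)\,\delta/4-50\delta^2>0,$$

which is a contradiction. □

By Lemma 4.1, an approximation of such a point $u$ yields a solution of ITER: it suffices to examine a bounded number of nearby grid points.

## 5. Complexity beyond Rank Two

### 5.1. Transfer to arbitrary constraints

A sufficiently small piece of a curved boundary is nearly a paraboloid. We make this precise first.

**Lemma 5.1.** *Fix $C\subset R^k$ and $g$ satisfying Assumption 2.1, and let $1\le p\le k-1$. Given a rational $\epsilon_0>0$, one can compute in polynomial time an injective rational affine map $\Lambda:R^{p+1}\to R^k$ and a positive multiple $G$ of $-g\circ\Lambda$ with the following properties on $B=[0,1]^p\times[-3,3]$.*

*(i) $\Lambda(u,\tau)\notin C$ if and only if $G(u,\tau)\ge0$.*

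*(ii) The linearizations of $G$ and $F$ at any point of $B$ differ by at most $\epsilon_0$ throughout $B$. In particular, $|G-F|\le\epsilon_0$ on $B$.*

Proof: By Lemma 2.1 (iii), there are $\zeta^*\in\partial C$ and vectors $e_0,\dots,e_p$ such that $\nabla g(\zeta^*)^Te_0=-1$, the vectors $e_1,\dots,e_p$ are tangent, and the Hessian has matrix $-2I$ on them. These conditions are semialgebraic over the rationals. We may therefore fix an algebraic solution, independent of the input. For $\rho>0$, let

$$\Lambda(u,\tau)=\zeta^*+\rho\sum_{j=1}^pu_je_j+\rho^2\tau e_0.$$

Taylor expansion shows that the coefficients of the polynomial $G=-\rho^{-2}g\circ\Lambda$ differ from those of $\tau+\|u\|^2$ by $O(\rho)$. This remains true, and $\Lambda$ remains injective for small $\rho$, when the coefficients of $\Lambda$ are rounded to rationals within $\rho^3$. Take $\rho$ to be a sufficiently small constant multiple of $\min\{\epsilon_0,1\}$. Then (ii) holds, and (i) follows from Lemma 2.1 (i). □

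In the next lemma, $\epsilon$-stationarity is defined by (4.10) for the polytope in question.

**Lemma 5.2.** *Let $p\in\{1,2\}$ and $\sum_i(k_i-1)\ge p$. Let $Z\subset[0,1]^p\times R$ be the projection of a given bounded rational linear system, with a given rational solution projecting to $(0,y^0)$, where $y^0\ge0$. For rational $\epsilon\in(0,1)$, one can construct in polynomial time an instance of (P), a feasible point $x^0$ and an affine map $x\mapsto(u,y)\in Z$ such that*

*(i) every feasible $x$ has $F(u,y)\ge-\epsilon$;*

*(ii) every stationary $x$ maps to an $\epsilon$-stationary point.*

Proof: Split the coordinates of $u$ into one or two blocks $u_{(i)}$, assigned to distinct constraints, so that block $i$ has at most $k_i-1$ coordinates. Apply Lemma 5.1 to each block with $\epsilon_0=\epsilon/6$. Add a variable $\tau_i\in[-3,3]$ for each block, and consider

$$\left|\begin{array}{ll}\text{maximize}&\gamma=y-\sum_i\tau_i\\ \text{subject to}&(u,y)\in Z,\quad\gamma\ge-4\epsilon_0,\\ &\Lambda_i(u_{(i)},\tau_i)\notin C_i\quad\text{for each block } i.\end{array}\right. \tag{5.1}$$

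For each unused constraint, let $D_ix$ be a constant point outside $\operatorname{cl}C_i$. The point with $(u,y)=(0,y^0)$ and $\tau_i=2\epsilon_0$ is feasible, and serves as $x^0$.

Every feasible point satisfies $\tau_i+\|u_{(i)}\|^2\ge-\epsilon_0$. Hence

$$F(u,y)\ge\gamma-2\epsilon_0\ge-\epsilon, \tag{5.2}$$

which proves (i).

For (ii), suppose that some $(u',y')\in Z$ has $F_u(u',y')>F(u,y)+\epsilon$. Put

$$\tau_i'=2\epsilon_0-2u_{(i)}^Tu'_{(i)}+\|u_{(i)}\|^2\in[-3,3].$$

By Lemma 5.1 (ii), the linearization of $G_i$ at $(u_{(i)},\tau_i)$ is at least $\epsilon_0$ at $(u'_{(i)},\tau_i')$. If constraint $i$ is active, then $G_i(u_{(i)},\tau_i)=0$, so $g_i$ has a negative derivative in the direction of the new point. Moreover, by (5.2),

$$\gamma'\ge F_u(u',y')-4\epsilon_0>F(u,y)+2\epsilon_0\ge\gamma.$$

The new point therefore satisfies the linear constraints and (2.2), and $x$ is not stationary. □

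In the setting of Theorem 2.2 (ii), we have $\sum_i(k_i-1)\ge2$. Apply Lemma 5.2 with $p=2$ to the polytope (4.9). By Theorem 4.4 and Lemma 4.1, every stationary point of the resulting program yields a solution of ITER. This proves the hardness assertions of Theorem 2.2.

### 5.2. Membership in PLS

Let $x$ be feasible. For an active constraint $i$, let $H_i$ be the tangent halfspace at $D_ix$. For an inactive one, let $H_i$ be a closed halfspace that misses $C_i$ and contains $D_ix$ in its interior. Define

$$(\mathrm P(x)):\ \text{maximize}\{\,c^Tx'\mid x'\in X,\ D_ix'\in H_i,\ i=1,\dots,r\,\}. \tag{5.3}$$

All feasible points of this linear program are feasible for (P).

**Lemma 5.3.** *Suppose that $x$ solves $(\mathrm P(x))$.*

*(i) If some optimal $x'$ has $D_ix'\ne D_ix$ for an active $i$, then $(x+x')/2$ is feasible for (P), has the same value, and has fewer active constraints.*

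*(ii) Otherwise $x$ is a local maximum of (P).*

Proof: At the midpoint in (i), the inactive constraints stay inactive by the choice of their halfspaces. Constraint $i$ becomes inactive by Lemma 2.1 (ii).

For (ii), let $x''$ be feasible for (P), close to $x$, and satisfy $c^Tx''\ge c^Tx$. Let $t$ be the maximum of $\|D_i(x''-x)\|$ over the active $i$, with $t=0$ if there are none. By Lemma 2.1 (i) and Taylor's theorem, $x''$ violates the linear system defining the optimal set of $(\mathrm P(x))$ by $O(t^2)$.

Hoffman's theorem [11] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining system. Hence some optimal $x'$ satisfies $\|x''-x'\|=O(t^2)$. Since $D_ix'=D_ix$ for all active $i$, we obtain $t=O(t^2)$. Thus $t=0$ when $x''$ is close enough to $x$. Then $x''$ is feasible for $(\mathrm P(x))$, and $c^Tx''=c^Tx$. □

Proof of Theorem 2.2, concluded: We define a finite local search problem. Its states are the faces of $X$ of dimension at most $r$ that contain a feasible point of value at least $c^Tx^0$. For $r=1$, this is the familiar restriction to edges [10, 17]. A face is encoded by its vanishing coordinates, and its *value* is the maximum of $c^Tx$ over its feasible points.

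Since $r$ is fixed, (T1) allows us to recognize a state and to compute its value and a maximizer with small coordinates. By (T3), rounding the values to polynomially many bits preserves strict inequalities between them.

Every vertex of the feasible set of (5.3) lies in a face of $X$ of dimension at most $r$. Thus an optimal vertex of $(\mathrm P(x^0))$ provides an initial state.

Given a state, start from its maximizer and apply Lemma 5.3 (i) as long as possible, which is at most $r$ times. Each test needs only a bounded number of linear programs: solve (5.3), and then maximize and minimize the coordinates of each $D_ix'$ on its optimal set. By (T1) and (T2), this takes polynomial time. The process ends either with a local maximum of (P) of the same value, or with an optimal vertex of (5.3) of larger value. In the latter case, the vertex gives a better state. Hence every state without an improvement yields the required local maximum. □

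### 5.3. Linear multiplicative programs

The next result needs no starting point.

**Theorem 5.4.** *Consider the problem of finding a local minimum, on a rational polytope, of a product of $k$ rational affine functions that are positive on it. This problem is solvable in polynomial time for $k=2$, and is PLS-complete for every fixed $k\ge3$.*

Proof: For $k=2$, apply Theorem 3.2 with $c=0$, $\mu=1$, $\mathrm H=R^2$ and any vertex as $x^0$.

For general $k$, write the factors as $\zeta=Dx$. The function $\sum_j\log\zeta_j$ is strictly concave. If it has a nonpositive derivative at $Dx$ toward some $Dx'\ne Dx$ with $x'\in X$, it decreases strictly along the entire segment from $x$ to $x'$. Otherwise its derivative is positive on every nonzero direction in the polyhedral tangent cone of $D(X)$, and $x$ is a local minimum.

Linear programs decide which case holds, and in the first case they provide a vertex $x'$ with a smaller product. This gives membership in PLS, with the vertices of $X$ as states. It also shows that every local minimum maps to a vertex of $D(X)$.

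For hardness, it suffices to treat $k=3$. Apply Lemma 5.1 to $g=\zeta_1\zeta_2\zeta_3-1$, with $p=2$ and $\epsilon_0=\epsilon/2$. Minimize the product of the coordinates of $\Lambda(u,y)$ over the linear system defining (4.9). These coordinates are positive when $\rho$ is small. A local minimum maps to a vertex of $Z$ which maximizes the linearization of $G$ at that vertex. By Lemma 5.1 (ii), it is $\epsilon$-stationary. Theorem 4.4 then yields a solution of ITER. □

### 5.4. Length of feasible paths

Finally, we show that the running time of algorithm PEAK cannot be matched by any method that moves along feasible segments. A related lower bound for the active-set method, with a quadratic objective, appears in [3].

**Theorem 5.5.** *Let $r=1$ and $k_1=2$, and fix $C_1$ satisfying Assumption 2.1. For every $h\ge1$, there is an instance of (P) of size polynomial in $h$ in which every feasible polygonal path from $x^0$ to a stationary point has more than $2^h$ segments.*

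Proof: Put $\delta=4^{-h}/32$ and $\epsilon=\delta^4$. Define $Z\subset[0,1]\times R$ by one copy of (4.3), with $4^{-K}\le\epsilon$, $t_0=u$ and $y=\delta u-s$. By (4.4), $F(u,y)\le\delta u+\epsilon$ on $Z$, and for each $u$ some point of $Z$ has $F(u,y)\ge\delta u$. Apply Lemma 5.2 with $p=1$.

The starting point has $u=0$. If $u\le1/2$, the point above $u'=u+\delta/2$ has $F_u\ge\delta u+\delta^2/4>F(u,y)+\epsilon$. Thus every stationary point has $u>1/2$.

Suppose that the coordinate $u$ changes by $t$ along a feasible segment. At the midpoint of the segment,

$$-\epsilon\le F\le\delta+\epsilon-t^2/4.$$

Hence $|t|\le\sqrt{8\delta}=2^{-h-1}$, and more than $2^h$ segments are needed. □

**Remark.** The classification concerns exact solutions and binary data. The hard instances use exponentially fine features, so they do not rule out approximation algorithms whose running time is polynomial in the inverse tolerance. Theorem 3.2 permits nonsmooth constraints in two linear forms, but we have not classified nonsmooth constraints of higher rank. □
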